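# Identification and Exact Inference without Follow-up for Structural Cumulative Survival Models with Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the causal effect of a bounded exposure on survival to a given age when there is unmeasured confounding, every instrument may be invalid, and no failure is observed. The setting is a structural cumulative survival model with two independent groups of instruments whose direct effects multiply on the survival scale. One cross-section of survivors identifies as much as complete follow-up, apart from the requirement that counterfactual probabilities not exceed one. The compatible effects are exactly those whose weights make the two groups independent again. Randomly discarding survivors and exchanging instruments within pairs gives confidence sets with finite-sample coverage, for any number of instruments and any rule for learning interactions from a training sample. For a log-linear effect and $m$ interaction moments satisfying a relevance condition of order $k$ and strength $\mu_n$, the expected length is $O\{(\mu_n^{-2}+m\mu_n^{-4})^{1/(2k)}\}$, with no restriction on $m$. A minimax lower bound shows that uncensored follow-up of the whole cohort cannot improve this rate in general. With finitely many genotypes and regular identification, survivors retain a share of the efficient information at least as large as the smallest genotype-specific probability of failure.

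## 1 Introduction

Biobanks recruit adults, genotype them, and then wait for events. Causal analyses of survival in such cohorts face two losses of data: most participants are censored, and people who died before recruitment are never seen. Mendelian randomization adds a third difficulty. Genetic instruments are weak, and they may affect survival through pathways other than the exposure.

Several strategies identify effects with invalid instruments. One limits the number of invalid instruments (Kang et al., 2016). A second uses heteroskedasticity of the exposure (Lewbel, 2012; Tchetgen Tchetgen et al., 2021; Ye et al., 2024). A third uses products of independent instruments (Sun et al., 2023; Zhang et al., 2025). Bu et al. (2026) brought the third strategy to right-censored outcomes in an accelerated failure time model. Their inference is asymptotic. It requires fast estimates of two nuisance functions and $m^3/n\to0$ for the number $m$ of moments. They ask for extensions to other survival models, and for data-adaptive use of very many interactions with finite-sample guarantees.

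Their application to people aged at least 60 raises a more basic question. Variants that are independent at birth are generally dependent among survivors. We show that this dependence can itself identify the causal effect, so that neither events nor a censoring model is needed.

We work in the structural cumulative survival model of Martinussen et al. (2017), with a bounded exposure and direct effects that multiply across two independent groups of instruments. We make three contributions.

1. **Identification.** We find the sharp identified set from survivors alone. Complete follow-up removes only effects that would imply a probability above one (Theorem 1).
2. **Finite-sample inference.** We construct confidence sets that are valid at every sample size, for any number and strength of instruments and any interaction learner fitted on a training sample (Theorem 2). This answers the two questions of Bu et al. within the present model.
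3. **Optimality against complete follow-up.** We prove matching upper and lower bounds, both at individual laws and under many weak interactions (Theorems 3–5). The upper bounds use only survivors. The lower bounds allow the uncensored failure time of every cohort member. Theorem 6 quantifies the constant-factor loss in the regular case.

Several ingredients have precedents. Multiplicative selection preserves linkage equilibrium (Felsenstein, 1965), and case-only designs use population independence to detect interactions (Piegorsch et al., 1994). Exponential survival weights are used with valid instruments by Martinussen et al. (2017) and Vansteelandt et al. (2018). Closest to our identification argument, Evans and Didelez (2015) use marginal independence to recover generically from selection in discrete models. Rejection sampling before a test is studied by Thams et al. (2023), and randomization inference with valid instruments by Imbens and Rosenbaum (2005). To our knowledge, the finite-sample procedure for all-invalid instruments and the comparison with complete follow-up are new.

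Section 2 states the model and Section 3 treats identification. Section 4 gives the procedure, Section 5 its optimality properties, and Section 6 a discussion. Proofs are in the Supplementary Material.

## 2 Structural survival model with possibly invalid instruments

Let $T$ be the failure time from birth and $D\in[0,1]$ the exposure. Let $Z=(Z_1,Z_2)$ be two groups of instruments, such as the variants on the odd and even chromosomes. Each group takes values in an arbitrary standard Borel space. Let $T(0)$ be the failure time when the exposure is set to zero and $Z$ keeps its natural value.

Fix an age $t$, put $R=1\{T>t\}$, and suppose $P(R=1)>0$. Let $\mathcal F$ be a given class of measurable dose–response curves with $f(0)=0$ and $|f|\le\Lambda$.

**Assumption 1 (Structural model).** For some $f_0\in\mathcal F$,
$$P(T>t\mid D,Z)=e^{-f_0(D)}\,P\{T(0)>t\mid D,Z\}.$$

**Assumption 2 (Instruments).**

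(i) $Z_1$ and $Z_2$ are independent in the birth cohort.

(ii) $P\{T(0)>t\mid Z\}=a_1(Z_1)a_2(Z_2)$ for unknown functions $a_1,a_2$.

The *log-linear model* is the case $f_0(d)=\beta_0d$ with $\beta_0\in\mathcal B=[-\Lambda,\Lambda]$. Valid instruments correspond to constant $a_1$ and $a_2$.

For example, suppose that setting the exposure to $d$ gives the hazard
$$\dot f(v,d)+\gamma_0(v,U_0)+\gamma_1(v,Z_1,U_1)+\gamma_2(v,Z_2,U_2)\tag{1}$$
at age $v$, with $\dot f(v,0)=0$. Let $U_0$, $(Z_1,U_1)$ and $(Z_2,U_2)$ be independent, and let $D$ depend on all of them in any way. If $(Z,U_0,U_1,U_2)$ accounts for all confounding, both assumptions hold with $f_0=\int_0^t\dot f(v,\cdot)\,dv$. Every instrument may then violate both exclusion and independence of the confounders. Linkage and interactions within a group are unrestricted. Mutually independent variants with additive direct effects on the hazard satisfy (1) for every division into two groups.

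We compare two designs. A *survivor sample* is an i.i.d. sample from the law $Q$ of $(Z,D)$ given $R=1$. *Complete follow-up* is an i.i.d. sample of $N$ uncensored records $(Z,D,T)$ from the birth cohort. A confidence set is *honest* if it covers $f_0$ with probability at least $1-\alpha$ at every law satisfying Assumptions 1–2.

## 3 Identification from survivors

For bounded $f$, define the reweighted law $dQ_f\propto e^{f(D)}dQ$. We write $Q_b$ when $f(d)=bd$, and put $Q^*=Q_{f_0}$. By Assumption 1, $Q^*$ is the law of $(Z,D)$ among those who would have survived without exposure. Say that $f$ *restores independence* if $Z_1$ and $Z_2$ are independent under $Q_f$.

**Theorem 1.** Under Assumptions 1–2:

(i) The sharp identified set from survivors is $\mathcal I(Q)=\{f\in\mathcal F: f\text{ restores independence}\}$.

(ii) The sharp identified set from complete follow-up is
$$\{f\in\mathcal I(Q): e^{f(D)}P(T>t\mid D,Z)\le1\text{ a.s.}\}.$$

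The set $\mathcal I(Q)$ does not involve population allele frequencies or the proportion who survive. To describe it further, call a function of $z$ *additive* if it is a function of $z_1$ plus a function of $z_2$. Let $\kappa_j(z)$ be the $j$th cumulant of $D$ given $Z=z$ under $Q^*$.

**Proposition 1.** Let Assumptions 1–2 hold, with the log-linear model in (i)–(iii). The representations of $D$ below are under $Q^*$.

(i) Every real $b$ restores independence if and only if every $\kappa_j$ is additive. Otherwise the values that restore independence have no accumulation point.

(ii) If $D=\vartheta(Z)+\nu$, with $\nu$ independent of $Z$ and $\vartheta$ not additive, then $\beta_0$ is point identified.

(iii) Let $Z_1,Z_2$ be binary and nondegenerate, and let $D=\nu+\theta_1(V)Z_1+\theta_2(V)Z_2$. Suppose $(\nu,V)$ is independent of $Z$, the scalar $V$ is nondegenerate, and $\theta_1,\theta_2$ are strictly increasing. Then $\beta_0$ is point identified, although $\kappa_1$ is additive.

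(iv) Let $D=\vartheta_1(Z_1)+\vartheta_2(Z_2)+\nu$, with $\nu$ independent of $Z$ and the support of each $\vartheta_j(Z_j)$ containing an interval. If $f_0$ is a polynomial, then a polynomial $f$ of any degree restores independence if and only if $f-f_0$ is affine.

In model (1) without $U_1,U_2$, the confounder $U_0$ remains independent of $Z$ under $Q^*$. These representations therefore carry over from the cohort when $\nu$ and $V$ are functions of $U_0$.

Part (ii) is the interaction relevance used by Bu et al. (2026). Part (iii) needs no mean interaction and resembles identification by heteroskedasticity. Part (iv) identifies all curvature under purely additive genetics. A similar linear ambiguity arises under outcome-dependent selection (Zhang et al., 2016).

## 4 Inference procedure

Reweighting can be imitated exactly by discarding survivors at random. At the true curve, two retained subjects may then exchange their second group of instruments without changing the joint law of their instruments. This symmetry removes the direct effects without estimating them.

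**Algorithm 1.** The input is a sample of $4n$ survivors.

1. Form $n$ training pairs and $n$ test pairs. Write a pair as $(Z_i,D_i),(Z_i',D_i')$.
2. For each $f\in\mathcal F$, use the training data in any way to choose functions $h_1,\dots,h_L$ of $z$. The number $L$ is fixed.
3. Draw one independent uniform variable for each test pair. Set $J_i(f)=1$ if it is below $\exp\{f(D_i)+f(D_i')-2\sup f\}$, and $J_i(f)=0$ otherwise.
4. On the test pairs compute
$$W_{il}(f)=J_i(f)\{h_l(Z_i)+h_l(Z_i')-h_l(Z_{i1},Z_{i2}')-h_l(Z_{i1}',Z_{i2})\}.$$
5. With independent random signs $\epsilon_i$, compute
$$p_l(f)=P_\epsilon\Big(\Big|\sum_i\epsilon_iW_{il}(f)\Big|\ge\Big|\sum_iW_{il}(f)\Big|\Big).$$
6. Report $\mathcal C=\{f\in\mathcal F:\min_lp_l(f)>\alpha/L\}$.

**Theorem 2.** Under Assumptions 1–2, $P(f_0\in\mathcal C)\ge1-\alpha$ for every $n$ and every learning rule in Step 2.

No relevance condition is needed, and the number of instruments may exceed $n$. The theorem also supplies a model diagnostic: rejecting the model when $\mathcal C$ is empty is an overidentification test of level $\alpha$.

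**Remark 1 (Accelerated failure times).** Replace Assumption 1 by $T(0)=Te^{-\beta_0D}$ and keep Assumption 2. Suppose the cohort is followed, and the potential censoring time $C$ is known for everyone and independent of $(T(0),Z)$. In Step 3, retain a pair when both members satisfy
$$\min(T,C)>te^{bD}\quad\text{and}\quad C>te^{\max(b,0)}.$$
This is artificial censoring (Robins and Tsiatis, 1991). At $b=\beta_0$ it is the event $\{T(0)>t,\ C>te^{\max(\beta_0,0)}\}$, given which $Z_1$ and $Z_2$ are independent. The proof of Theorem 2 therefore gives finite-sample coverage for the acceleration parameter as well.

## 5 Optimality properties

Assumptions 1–2 hold throughout this section. The letters $K$ and $c$ denote positive constants that may change between occurrences. Unless a fixed law is specified, they depend only on those of $\alpha,\Lambda,\eta,q,c_0$ that appear in the statement. In particular, they do not depend on the sample size or the number of instruments.

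### 5.1 The value of follow-up at a given law

Let $r_f$ be the density of the law of $Z$ under $Q_f$ with respect to the product of its two marginals. Let $\Delta(f)$ be the $L_2$ norm of $r_f-1$ under that product. Thus $\Delta(f)$ measures the dependence left among survivors after reweighting. For the lower bound we require, for some $\eta>0$,
$$P(T>t\mid D,Z)\le1-\eta,\qquad P\{T(0)>t\mid D,Z\}\le1-\eta.\tag{2}$$

**Theorem 3.** Let $f\in\mathcal F$.

(i) Algorithm 1 with the single contrast $h=r_f-1$ satisfies $P(f\in\mathcal C)\le K/\{n\Delta(f)^2\}$.

(ii) If (2) holds and $\sup|f-f_0|\le\eta/7$, every honest set $\mathcal C'$ based on complete follow-up satisfies
$$P(f\in\mathcal C')\ge1-\alpha-K\{NP(R=1)\}^{1/2}\Delta(f).$$

In both designs, rejecting a nearby curve therefore takes on the order of $\Delta(f)^{-2}$ survivors. Part (i) describes a power envelope, because its contrast depends on $Q$. We next learn the contrast from data.

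### 5.2 Many weak interactions

Consider the log-linear model. Choose features $x(Z_1)\in\mathbb R^{m_1}$ and $y(Z_2)\in\mathbb R^{m_2}$, giving $m=m_1m_2$ interactions. Assume that their covariance matrices under $Q^*$ have eigenvalues at most one. Multiplying either feature vector by a constant does not change the procedure.

For two independent survivors define
$$M=(x-x')(y-y')^\top,\qquad \Gamma_j(b)=E\{(D+D')^je^{b(D+D')}M\}.$$
Then $\Gamma_0(b)=2(E_Qe^{bD})^2\operatorname{Cov}_{Q_b}(x,y)$, and $\Gamma_j$ is its $j$th derivative. Let $\widehat\Gamma_j(b)$ be the corresponding average over the training pairs. For a fixed $q\ge1$, run Algorithm 1 with the $q+1$ contrasts
$$h_j(z)=x(z_1)^\top\widehat\Gamma_j(b)\,y(z_2),\qquad j=0,\dots,q.\tag{3}$$
Matrix norms and inner products are Frobenius, and $|\mathcal C|$ is Lebesgue measure.

**Condition 1 (Relevance of order $k$).** There are an integer $1\le k\le q$ and numbers $s,c_0>0$ such that, for every $b\in\mathcal B$:

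(i) $\|\Gamma_0(b)\|\ge s|b-\beta_0|^k$.

(ii) For some $j\le q$, both $\|\Gamma_j(b)\|\ge c_0s$ and $|\langle\Gamma_0(b),\Gamma_j(b)\rangle|\ge c_0\|\Gamma_0(b)\|\,\|\Gamma_j(b)\|$.

Part (ii) says that the moment vector is not nearly orthogonal to a direction that can be learned at strength $s$. The condition holds for some $s,c_0$ at every fixed law where $\Gamma_0$ has a single zero in $\mathcal B$, of order $k$. One takes $j=k$ near $\beta_0$ and $j=0$ elsewhere. Lemma S2 verifies it, with $k=1$ and uniformly in the number of variants, for bounded main effects plus weak pairwise interactions.

**Theorem 4.** With the contrasts (3), for every $n$, $m$ and $b\in\mathcal B$,
$$P(b\in\mathcal C)\le K\min_{0\le j\le q}\frac{\|\Gamma_0(b)\|^2+\|\Gamma_j(b)\|^2+m/n}{n\langle\Gamma_0(b),\Gamma_j(b)\rangle^2}.\tag{4}$$
Under Condition 1, with $\mu_n^2=ns^2$,
$$E|\mathcal C|\le K\min\Big\{1,\Big(\frac1{\mu_n^2}+\frac m{\mu_n^4}\Big)^{1/(2k)}\Big\}.\tag{5}$$

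The procedure uses neither $s$ nor $k$. For $k=1$ and bounded $m/\mu_n^2$, (5) is the rate $\mu_n^{-1}$ of Newey and Windmeijer (2009) and Bu et al. (2026), now with no restriction linking $m$ to $n$. The length vanishes when $\mu_n^2/\sqrt m\to\infty$, the threshold found for linear models by Mikusheva and Sun (2022).

**Theorem 5.** Fix $1\le k\le q$. There are $c,c_0,s_0>0$ with the following property. Let $r$ be even and $Z\in\{1,\dots,r\}^2$. Let $x$ and $y$ be $\sqrt r$ times the indicator vectors of $Z_1$ and $Z_2$, so that $m=r^2$. Let $N\ge1$, $0<s\le s_0$ and $\mu^2=Ns^2$. Then every honest set $\mathcal C'$ based on complete follow-up satisfies
$$E|\mathcal C'|\ge c\min\Big\{1,\Big(\frac1{\mu^2}+\frac m{\mu^4}\Big)^{1/(2k)}\Big\}$$
at some law that obeys Condition 1 and has $P(R=1)=1/2$. This remains true if coverage is required only at laws with valid instruments for which the structural model holds at every age.

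For groups of binary variants, these features span the interactions of all orders. Theorems 4 and 5 show that (5) is the minimax expected length of honest sets over this class, with or without follow-up. There is also a statement at each individual law.

**Corollary 1.** Fix a law in the log-linear model at which $\beta_0$ is point identified from survivors. Suppose $Z$ has a finite range whose points all have positive $Q$-probability. Let $k$ be the smallest $j$ for which $\kappa_j$ is not additive. With indicator features, $E|\mathcal C|\le Kn^{-1/(2k)}$. If (2) holds, every honest set based on complete follow-up has $E|\mathcal C'|\ge cN^{-1/(2k)}$. The constants depend on the law.

Such exponents are familiar from models with singular information (Rotnitzky et al., 2000). Proposition 1(ii) has $k=1$, and Proposition 1(iii) has $k=2$.

### 5.3 The share of information carried by survivors

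Let $Y=e^{\beta_0D}R$ and $v(z)=\operatorname{Var}(Y\mid Z=z)/E(Y\mid Z=z)^2$.

**Theorem 6.** In the setting of Corollary 1, assume (2), $k=1$ and $|\beta_0|<\Lambda$. Per cohort member, the semiparametric information for $\beta_0$ under complete follow-up and from survivors is, respectively,
$$H_{\rm f}=\min_aE\frac{\{\kappa_1(Z)-a(Z)\}^2}{v(Z)},\qquad H_{\rm s}=\min_aE\frac{\{\kappa_1(Z)-a(Z)\}^2}{1+v(Z)},$$
where the minima are over additive $a$. Consequently,
$$\min_zP(T\le t\mid Z=z)\le H_{\rm s}/H_{\rm f}<1.$$
The left inequality is an equality when $\beta_0=0$ and the instruments are valid.

For example, if at least 80% of every genotype die before age $t$, the survivors carry at least 80% of the information in the complete life histories.

## 6 Discussion

In this model, an effect on survival can be recovered from the dependence it creates among instruments in survivors. This gives finite-sample inference with arbitrarily many invalid instruments, at rates that complete follow-up does not improve.

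The results have limits.

- Assumption 2(ii) places additivity on the hazard scale. It neither implies nor follows from the log-time additivity of Bu et al. (2026).
- Population structure and assortative mating can violate Assumption 2(i). A direct effect of exposure on participation cannot be separated from its effect on survival.
- Theorems 1, 3 and 6 concern the model at one age. Restrictions linking different ages may make follow-up more useful.
- Algorithm 1 is optimal only up to constants, and survivors may carry little information when failures are rare. We have not studied its numerical performance.

Whether a procedure with finite-sample validity for arbitrarily many instruments can also attain sharp constants remains open.

# Supplementary Material

A superscript $Z$ denotes the marginal law of $Z$. Put $\Pi=(Q^*)^Z$ and $\pi(D,Z)=P(R=1\mid D,Z)$.

## S1 Proof of Theorem 1

For bounded $f$,
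$$Q_f^Z(dz)\propto E\{e^{f(D)}R\mid Z=z\}\,P^Z(dz).\tag{S1}$$
At $f=f_0$ the conditional expectation is $a_1(z_1)a_2(z_2)$. Since $P^Z$ is a product measure, so is $\Pi$. Hence every compatible curve restores independence. In the cohort it must also satisfy $e^f\pi\le1$, because $e^f\pi$ is a conditional probability.

For the converse in (i), let $f\in\mathcal I(Q)$. Give $(Z,D)$ the cohort law $Q_f$, and set
$$\pi=e^{-\Lambda-f(D)},\qquad P\{T(0)>t\mid D,Z\}=e^{-\Lambda}.$$
Both assumptions hold with the curve $f$, and the survivors have law $Q$.

For the converse in (ii), keep the law of $(Z,D,T)$ and set $P\{T(0)>t\mid D,Z\}=e^f\pi$. By (S1), $P\{T(0)>t\mid Z\}$ is proportional to $dQ_f^Z/dP^Z$. This density factorizes because both measures are products.

In both constructions $f(0)=0$ allows $T(0)=T$ on $\{D=0\}$. ∎

## S2 Proof of Proposition 1

The density $dQ_f^Z/d\Pi$ is proportional to $e^{\ell(z)}$, where
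$$\ell(z)=\log E_{Q^*}\{e^{(f-f_0)(D)}\mid Z=z\}.$$
Thus $f$ restores independence if and only if $\ell$ is additive. Equivalently, for independent $Z,Z'\sim\Pi$, the double difference
$$\square\ell=\ell(Z)+\ell(Z')-\ell(Z_1,Z_2')-\ell(Z_1',Z_2)$$
vanishes almost surely. Write $\ell_u$ for the case $f-f_0=ud$.

(i) The value $b$ restores independence exactly when $\Gamma_0(b)=0$ for all scalar indicator features $x,y$. Each such $\Gamma_0$ is entire. So the set of these values is $\mathbb R$ or has no accumulation point.

For $|u|<\log2$ we have $\ell_u=\sum_j\kappa_ju^j/j!$. If all $\kappa_j$ are additive, the set contains an interval and hence equals $\mathbb R$. Conversely, if it equals $\mathbb R$, then almost surely $\square\ell_u=0$ for all rational $u$. Every $\square\kappa_j$ then vanishes.

(ii) Here $\square\ell_u=u\,\square\vartheta$.

(iii) Let $\tilde E$ denote expectation after tilting the law of $(\nu,V)$ by $e^{u\nu}$. The double difference at $Z=(1,1)$, $Z'=(0,0)$ is
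$$\log\frac{\tilde E\{e^{u\theta_1(V)}e^{u\theta_2(V)}\}}{\tilde Ee^{u\theta_1(V)}\,\tilde Ee^{u\theta_2(V)}}.$$
For $u\ne0$ the two factors are strictly monotone in the same direction. They are therefore positively correlated, and the display is positive. At the same points, $\square\kappa_1=0$ and $\square\kappa_2=2\operatorname{Cov}\{\theta_1(V),\theta_2(V)\}>0$.

(iv) Put $g=f-f_0$ and $G(w)=\log Ee^{g(w+\nu)}$. The variable $\nu$ is bounded, so $G$ is real analytic on $\mathbb R$. If $G(\vartheta_1+\vartheta_2)$ is additive, then $G''=0$ on an interval, so $G$ is affine. For nonconstant $g$ we have $G(w)/g(w)\to1$ as $w\to\infty$. Hence $g$ is affine. The converse is immediate. ∎

## S3 Proof of Theorem 2

Condition on the training data. Given $J_i(f)=1$, the members of pair $i$ are independent draws from $Q_f$. At $f=f_0$ their instruments have law $\Pi\otimes\Pi$. This law is invariant under exchanging $Z_{i2}$ and $Z_{i2}'$, and the exchange negates $W_{il}$. When $J_i=0$, we have $W_{il}=0$.

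For each $l$, the variables $W_{il}(f_0)$ are thus independent and symmetric. Given their absolute values, their nonzero signs are independent and uniform. Hence $P\{p_l(f_0)\le\alpha/L\}\le\alpha/L$, and a union bound completes the proof. ∎

## S4 Proof of Theorem 3

**Lemma S1.** Fix $f$ and $l$, and put $S=n^{-1}\sum_iW_{il}(f)$. With all moments taken over both halves of the sample,
$$P(f\in\mathcal C)\le\frac{4L}{\alpha}\cdot\frac{\operatorname{Var}S+EW_{1l}^2/n}{(ES)^2}.$$

*Proof.* Let $S^\epsilon=n^{-1}\sum_i\epsilon_iW_{il}$. By Markov's inequality,
$$P(f\in\mathcal C)\le(L/\alpha)Ep_l=(L/\alpha)P(|S^\epsilon|\ge|S|).$$
The last event implies $|S-ES|\ge|ES|/2$ or $|S^\epsilon|\ge|ES|/2$. Apply Chebyshev's inequality, using $E(S^\epsilon)^2=EW_{1l}^2/n$. ∎

Let $\varepsilon=\sup|f-f_0|\le2\Lambda$. The density $dQ_f^Z/d\Pi$ and its two marginal densities lie in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Therefore
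$$e^{-6\varepsilon}\le r_f\le e^{6\varepsilon}.\tag{S2}$$

(i) For $h=r_f-1$ we have $E(W\mid J=1)=2\Delta(f)^2$. By (S2),
$$E(W^2\mid J=1)\le8(1+e^{12\Lambda})\Delta(f)^2.$$
Also $P(J=1)\ge e^{-4\Lambda}$. Lemma S1 gives the claim.

(ii) Define a law $P'$ by replacing $\pi$ with $\pi'=\pi/r_f(Z)$. Keep the law of $(Z,D)$ and the law of $T$ given $(R,Z,D)$. By (2), (S2) and $7\varepsilon\le\eta$,
$$\max(\pi',e^f\pi')\le e^{7\varepsilon}(1-\eta)\le1.$$
By (S1), the reweighted survivor law of $Z$ under $P'$ is proportional to $r_f^{-1}Q_f^Z$, which is a product measure. The construction in the proof of Theorem 1(ii) shows that $P'$ satisfies both assumptions with the curve $f$. Thus $P'(f\in\mathcal C')\ge1-\alpha$.

Since $dQ/dQ_f\le e^{2\Lambda}$,
$$\chi^2(P',P)=E\frac{\pi(r_f^{-1}-1)^2}{1-\pi}\le\frac{P(R=1)}{\eta}\,e^{2\Lambda+6\varepsilon}\Delta(f)^2.$$
By Pinsker's inequality, the $N$-fold product laws are within total variation $\{N\chi^2(P',P)/2\}^{1/2}$. This proves (ii). ∎

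## S5 Proof of Theorem 4

Under $\Pi\otimes\Pi$, the vectors $x-x'$ and $y-y'$ are independent and centered, with covariance matrices at most $2I$. Since $dQ^Z/d\Pi\le e^{2\Lambda}$, every fixed matrix $A$ satisfies
$$E\langle A,M\rangle^2\le4e^{4\Lambda}\|A\|^2.\tag{S3}$$
Summing over an orthonormal basis gives $E\|M\|^2\le Km$.

Suppress the argument $b$. The weights defining $\widehat\Gamma_j$ are bounded, so
$$E\|\widehat\Gamma_j\|^2\le\|\Gamma_j\|^2+Km/n,\qquad \operatorname{Var}\langle\widehat\Gamma_j,\Gamma_0\rangle\le K\|\Gamma_0\|^2/n.$$

For the contrast (3), $W_{ij}=J_i\langle\widehat\Gamma_j,M_i\rangle$. Given the training data, its mean is $e^{-2\max(b,0)}\langle\widehat\Gamma_j,\Gamma_0\rangle$. Its conditional second moment is at most $K\|\widehat\Gamma_j\|^2$ by (S3). Hence $|ES|\ge e^{-2\Lambda}|\langle\Gamma_j,\Gamma_0\rangle|$, and
$$\operatorname{Var}S+EW_{1j}^2/n\le K(\|\Gamma_0\|^2+\|\Gamma_j\|^2+m/n)/n.$$
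Lemma S1 gives (4).

Now assume Condition 1. Put $u=b-\beta_0$ and $\varrho^2=\mu_n^{-2}+m\mu_n^{-4}$. With $j$ as in Condition 1(ii), the right side of (4) is at most
$$K\Big(\frac1{n\|\Gamma_j\|^2}+\frac1{n\|\Gamma_0\|^2}+\frac m{n^2\|\Gamma_0\|^2\|\Gamma_j\|^2}\Big)\le\frac{K\varrho^2}{u^{2k}},$$
where we used $|u|\le2\Lambda$. By Fubini's theorem (Pratt, 1961), $E|\mathcal C|=\int_{\mathcal B}P(b\in\mathcal C)\,db$. Finally,
$$\int_{\mathbb R}\min(1,K\varrho^2u^{-2k})\,du\le4(K\varrho^2)^{1/(2k)},$$
and $|\mathcal C|\le2\Lambda$. This proves (5). ∎

**Lemma S2.** In the log-linear model, suppose that under $Q^*$,
$$D=\vartheta_1(Z_1)+\vartheta_2(Z_2)+x^\top Ay+\nu,\qquad A\ne0.$$
Let $\nu$ be independent of $Z$, and let $x,y$ be centered with identity covariance. Let all four terms be bounded in absolute value by one, with $|x^\top Ay|\le\varepsilon_0$. If $\varepsilon_0$ is small enough in terms of $\Lambda$, Condition 1 holds with $k=1$ and $s=c\|A\|$, where $c$ and $c_0$ depend only on $\Lambda$.

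*Proof.* Put $a=\vartheta_1+\vartheta_2$ and $\xi=x^\top Ay$, so that $E_\Pi\xi^2=\|A\|^2$. For a function $F$ of a pair, put $B(F)=E_{\Pi\otimes\Pi}(FM)$. Duality and the bound $E_{\Pi\otimes\Pi}\langle A',M\rangle^2\le4\|A'\|^2$ give $\|B(F)\|\le2\|F\|_2$.

Tilting $\Pi$ by $e^{ua}$ gives a product measure, so $B(e^{u(a+a')})=0$. Therefore
$$\Gamma_0(\beta_0+u)=w(u)\,B\{e^{u(a+a')}(e^{u(\xi+\xi')}-1)\},$$
where $w(u)=(E_Qe^{\beta_0D}\,E_{Q^*}e^{u\nu})^2$. On $|u|\le2\Lambda$, the function $w$ is bounded away from zero, and it and its first two derivatives are bounded. Differentiating gives $\|\Gamma_2\|\le K\|A\|$.

Next expand the last exponential. The $B$ term equals
$$2u(E_\Pi e^{ua})^2\,\Sigma_x(u)A\Sigma_y(u)$$
plus a remainder of norm at most $Ku^2\varepsilon_0\|A\|$. Here $\Sigma_x(u)$ and $\Sigma_y(u)$ are the tilted covariance matrices, whose eigenvalues are at least $c$. For small $\varepsilon_0$, it follows that $\|\Gamma_0(\beta_0+u)\|\ge c|u|\|A\|$ and $\|\Gamma_1(\beta_0)\|\ge c\|A\|$.

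Both $\Gamma_0(\beta_0+u)/u$ and $\Gamma_1(\beta_0+u)$ lie within $K|u|\|A\|$ of $\Gamma_1(\beta_0)$. So Condition 1(ii) holds with $j=1$ for $|u|$ below a small constant, and with $j=0$ otherwise. ∎

## S6 Proof of Theorem 5

We compare two mixtures over random signs, following the method described by Ingster and Suslina (2003).

**Step 1: laws satisfying Condition 1.** Let $L_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, normalized so that $|L_k|\le1$ and $L_k(1)=1$. Put
$$e_0(b)=\int_0^1e^{bd}\,dd,\qquad e_1(b)=\int_0^1e^{bd}L_k(d)\,dd=\frac{b^k}{k!}\int_0^1e^{bd}d^k(1-d)^k\,dd.$$
The last identity follows from Rodrigues' formula and integration by parts. Let $g=e_1/e_0$. Then $|g|\le1$ and $|g(b)|\asymp|b|^k$ on $\mathcal B$. Also $g$ is strictly monotone on some interval $[-b_0,0]\subset\mathcal B$.

Divide the $r\times r$ table into $m/4$ blocks of size $2\times2$. Fill each block with
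$$\pm\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
using independent uniform signs, and call the resulting array $\sigma$.

Under the reference law, $Z$, $D$ and $T$ are independent, $Z$ and $D$ are uniform, and $T$ is exponential with median $t$. For $0<\rho\le1/4$, let $P_\sigma$ have density
$$1+\rho\sigma_ZL_k(D)$$
with respect to this law. Then $Z$ is uniform, and $T$ is independent of $(Z,D)$. So the model holds at every age with zero effect and valid instruments.

The rows and columns of $\sigma$ sum to zero, and direct calculation gives
$$\Gamma_0(b)=2\rho\,e_0(b)e_1(b)\,\sigma/r,\qquad \|\sigma/r\|=1.$$
The scalar $e_0e_1$ has a single real zero, at $b=0$, of order $k$. Hence Condition 1 holds with $s=c_1\rho$ for constants $c_1,c_0$ depending only on $k$ and $\Lambda$. Use $j=k$ near zero and $j=0$ elsewhere. Set $s_0=c_1/4$ and $\rho=s/c_1$.

**Step 2: laws with effect $b$.** Fix $b\in[-b_0,0)$ and put $\tau(T)=2R-1$. Let $P'_\sigma$ have density
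$$1+\rho\sigma_Z\{L_k(D)-g(b)\tau(T)\}.$$
The law of $(Z,D)$ is unchanged.

Let $S(v)$ be the reference survival function, and let $w(v)=E\{\tau(T)\mid T>v\}$ under the reference law. Then $w(v)=\min[1,\{1-S(v)\}/S(v)]$, which increases continuously from $w(0)=0$ to $w(t)=1$. Define $\beta(v)\in[b,0]$ by $g\{\beta(v)\}=g(b)w(v)$. This function is continuous and nonincreasing, with $\beta(0)=0$ and $\beta(t)=b$.

Consequently $v\mapsto e^{\beta(v)D}P'_\sigma(T>v\mid D,Z)$ is a survival function. Take it as the conditional survival function of $T(0)$. Its mean given $Z$ is
$$S(v)e_0\{\beta(v)\}\big(1+\rho\sigma_Z[g\{\beta(v)\}-g(b)w(v)]\big)=S(v)e_0\{\beta(v)\}.$$
This does not depend on $Z$. So $P'_\sigma$ satisfies the model at every age, with valid instruments and effect $b$ at age $t$.

**Step 3: distance between the mixtures.** Let $\delta$ be the total variation distance between the mixtures over $\sigma$ of the $N$-fold products of $P_\sigma$ and $P'_\sigma$. Write $g=g(b)$.

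For each $\sigma$, $\chi^2(P'_\sigma,P_\sigma)\le2\rho^2g^2$. Pinsker's inequality and convexity give
$$\delta\le\sqrt N\rho|g|.\tag{S4}$$

Suppose now that $N\rho^2\le m$. Replace the sample size by a Poisson variable with mean $2N$. This variable is at least $N$ with probability at least $1/2$, and it is independent of the observations. So $\delta$ is at most twice the distance between the Poissonized mixtures. These mixtures are products over the $m/4$ blocks, each with expected count $\lambda=8N/m$.

Within one block, let $\sigma^0$ be the pattern displayed above, and put
$$\varphi=\rho\sigma^0L_k,\qquad \varphi'=\rho\sigma^0(L_k-g\tau).$$
Both have mean zero under the reference law on the block. In the corresponding $L_2$ space,
$$\langle\varphi,\varphi'\rangle=\|\varphi\|^2\le\rho^2,\qquad \|\varphi'\|^2=\|\varphi\|^2+\rho^2g^2.$$

Let $n_0$ be the block count, and let $\mathcal L_\varphi=\prod_{i\le n_0}\{1+\varphi(O_i)\}$ over the observations in the block. The two mixture likelihoods are $\bar{\mathcal L}_\varphi=(\mathcal L_\varphi+\mathcal L_{-\varphi})/2$ and $\bar{\mathcal L}_{\varphi'}$. With $\omega=(1-\rho^2)^{-1/2}\le1+\rho^2$,
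$$\bar{\mathcal L}_\varphi\ge(\mathcal L_\varphi\mathcal L_{-\varphi})^{1/2}\ge\omega^{-n_0}.$$

For bounded mean-zero $\psi,\psi'$, the Poisson generating function gives
$$E(\omega^{n_0}\bar{\mathcal L}_\psi\bar{\mathcal L}_{\psi'})=e^{\lambda(\omega-1)}\cosh(\lambda\omega\langle\psi,\psi'\rangle).$$
The chi-square divergence in one block is therefore at most
$$E\{\omega^{n_0}(\bar{\mathcal L}_{\varphi'}-\bar{\mathcal L}_\varphi)^2\}=e^{\lambda(\omega-1)}\{\cosh(\lambda\omega\|\varphi'\|^2)-\cosh(\lambda\omega\|\varphi\|^2)\}\le K\lambda^2\rho^4g^2.$$
The last step uses $\lambda\rho^2\le8$ and the mean value theorem. Summing Kullback–Leibler divergences over the blocks and applying Pinsker's inequality gives $\delta\le KN\rho^2|g|/\sqrt m$.

Using (S4) when $N\rho^2>m$, we obtain in all cases
$$\delta\le K|b|^k\min(\mu,\mu^2/\sqrt m).$$

**Step 4: length.** Put $\varrho^2=\mu^{-2}+m\mu^{-4}$. For $-c\min(1,\varrho^{1/k})\le b<0$ with $c$ small, we have $\delta\le(1-\alpha)/2$. The set $\mathcal C'$ covers $b$ with probability at least $1-\alpha$ under every $P'_\sigma$. It therefore contains $b$ with probability at least $(1-\alpha)/2$ under the mixture of the $P_\sigma$. Integrating over $b$ bounds the average over $\sigma$ of $E|\mathcal C'|$ from below, so the bound holds for some $\sigma$. ∎

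## S7 Proof of Corollary 1

The cell probabilities of $Q_b^Z$ are bounded away from zero on $\mathcal B$. For such tables, the distance from the product of the marginals is comparable to the largest absolute $2\times2$ minor. Indeed, each deviation from the product is a sum of minors, and minors are Lipschitz and vanish at product tables. That distance is therefore comparable to the largest absolute log odds ratio.

The log odds ratios are $\square\ell_u=u^k\,\square\kappa_k/k!+O(|u|^{k+1})$, where $u=b-\beta_0$. They do not all vanish at any other point of $\mathcal B$. By compactness,
$$\Delta(b)\asymp\|\Gamma_0(b)\|\asymp|u|^k\quad\text{on }\mathcal B.$$

Taking $j=0$ in (4) gives $P(b\in\mathcal C)\le K\{(nu^{2k})^{-1}+(nu^{2k})^{-2}\}$. Integrating the minimum of this bound and one gives the upper bound. Theorem 3(ii) gives $P(b\in\mathcal C')\ge(1-\alpha)/2$ for $b\in\mathcal B$ with $|u|\le cN^{-1/(2k)}$. Integrating gives the lower bound. ∎

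## S8 Proof of Theorem 6

We use the bound of Chamberlain (1987). In the model defined by $E\psi(O;\theta)=0$, with nonsingular covariance matrix $\Omega$ and full-rank Jacobian $G$, the efficiency bound is $(G^\top\Omega^{-1}G)^{-1}$.

In our two designs the restrictions are, respectively,
$$E[1\{Z=z\}\{e^{bD}R-e^{a(z)}\}]=0,\qquad E[1\{Z=z\}e^{bD}R-e^{a(z)}]=0,$$
for all $z$ and some additive $a$. In the second design the data are $(R,RZ,RD)$.

These are the only local restrictions that matter. By (2), the inequalities in Theorem 1 are slack. In the first design, the product restriction on $P^Z$ concerns a variation-independent factor of the likelihood. In the second, any small bounded perturbation satisfying the moment restrictions is obtained by changing $\pi$ alone.

Let $p_z=P(Z=z)$, and divide the $z$th moment by $E(Y1\{Z=z\})$. In both designs the Jacobian has the column $\kappa_1$ for $b$, and its remaining columns span the additive functions. It has full rank because $k=1$. The covariance matrices are
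$$\Omega_{\rm f}=\operatorname{diag}\{v(z)/p_z\},\qquad \Omega_{\rm s}=\operatorname{diag}[\{1+v(z)\}/p_z]-\mathbf 1\mathbf 1^\top.$$
Both are nonsingular, since $R$ takes both values with positive probability in every cell.

The variance bound for $b$ is the minimum of $\lambda^\top\Omega\lambda$ over vectors $\lambda$ with $\lambda^\top\kappa_1=1$ that are orthogonal to all additive functions. Constants are additive, so the term $\mathbf 1\mathbf 1^\top$ drops out. Weighted least-squares duality then gives the bounds $H_{\rm f}^{-1}$ and $H_{\rm s}^{-1}$.

The second bound does not require knowledge of $N$. It is the delta-method variance of the optimally weighted least-squares fit of $\log\sum_ie^{bD_i}1\{Z_i=z\}$, summed over survivors, to an additive function. The intercept absorbs $\log N$.

Finally, Cauchy–Schwarz gives $E(Y\mid z)^2\le E(Y^2\mid z)P(R=1\mid z)$. Hence
$$P(R=0\mid z)\le\frac{v(z)}{1+v(z)}<1,$$
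with equality on the left when $\beta_0=0$. Comparing the weights in $H_{\rm s}$ and $H_{\rm f}$ completes the proof. ∎
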